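\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\ez}{\vec e_3}
\newcommand{\hd}[1]{\smallskip\textbf{\textit{#1}}}
\DeclareMathOperator{\sat}{sat}
\begin{document}

\title{A Sliced Controller for Global Quadrotor SE(3) Tracking with an Order-Optimal Position Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tracking guarantees for quadrotors with time-varying disturbances and uncertain models usually end at a residual ball. Gao recently gave a local result of this type and asked how the ball can be reduced. We answer with a hybrid state feedback that uses bounded nonnegative thrust and bounded moment, and knows only bounds on the mass, inertia, rotor coefficients and disturbances. Given a positive thrust margin and a sufficiently large moment bound $\bar M$, it brings the position error to $O(1/\bar M)$ from every initial state. Suppose also that the force disturbance is Lipschitz in position and velocity and independent of the rotation. Then the ultimate position error is at most a constant times that of any benchmark flight planned with full knowledge of the model and the future disturbance. The benchmark is limited to a small fixed fraction of the controller's angular agility, and must stay away from zero thrust, full thrust and the heading singularity. If such a flight tracks exactly, all our state errors converge exponentially to zero, even when the magnitude of the required force is discontinuous. If the required force is a nondegenerate function of time that is H\"older of order $s\in(0,2)$, the ultimate position error is $O(\bar M^{-(2+s)/(2-s)})$. This exponent is optimal among all motions with bounded thrust, moment $O(\bar M)$ and angular velocity $O(\bar M^{1/2})$.
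\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{quadrotor} can oppose a lateral force only by rotating, which makes time-varying disturbances hard to reject when the model is uncertain. Existing work falls into two groups: robust and adaptive control, and learning-based control.

In the first group, geometric control \cite{LLM10} has been extended to give an arbitrarily small ultimate bound under bounded disturbances \cite{LLM13}, and to adapt to structured uncertainty \cite{GLL}. The geometric extended state observer of \cite{WHSG} is exact for constant disturbances and leaves a residual error for time-varying ones. The sliding-mode design of \cite{RFGD} gives exponential tracking by means of an observer that identifies certain types of disturbances. Prescribed performance control \cite{LVDW} needs no model, but it assumes bounds on roll and pitch and conditions on closed-loop signals, and its funnels have positive limiting width. Among recent global results, \cite{MCO} obtains global asymptotic and semi-global exponential tracking with saturated thrust and moment for a known model, with nominal robustness to perturbations. The controller of \cite{WW} obtains global practical tracking, even through free fall, with no upper bound on thrust.

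In the second group, the disturbance is approximated by neural networks, trained offline \cite{NF} or adapted online. The Sliced Adaptive-Neuro Mapping (SANM) \cite{Gao,GITK} assigns a small network to each axis. The main result of \cite{Gao}, its Proposition~2, states that all errors converge exponentially to a ball despite unknown mass and inertia. It is local, with an initial attitude error below $90^\circ$. It represents the disturbance as a function of the tracking error, and the ball is small only if the approximation errors and rotor calibration errors are small. That paper closes by asking how to reduce the ball further, and whether more neurons would suffice.

In this paper we relate the size of the ball to what the vehicle can physically do. We keep the plant of \cite{Gao} and its idea of axis-wise slices. The controller is different: it has no networks, and its slices share one adaptive time scale. Our contributions are as follows, under known bounds on the uncertainties, a positive thrust margin and a large enough moment bound.

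\hd{(1)} Near-exponential stability in the sense of \cite{Gao} on every bounded set of initial errors, with a single controller (Proposition~1):
\begin{itemize}
\item \textbf{\textit{Global Domain}}: every initial position, velocity, attitude and angular velocity is allowed.
\item \textbf{\textit{No Approximation or Calibration Hypothesis}}: the disturbances need only be bounded and measurable in time. The inertia may be nondiagonal and the rotor coefficients uncertain.
\item \textbf{\textit{Bounded Inputs}}: the thrust and moment bounds do not depend on the initial state.
\end{itemize}

\hd{(2)} A comparison with clairvoyant flights, which is our main result (Proposition~2). For each force disturbance $\phi_x(t,x,v)$ that is Lipschitz in $(x,v)$, the ultimate position error is within a constant factor of that of every nondegenerate benchmark flight with a fixed fraction of the controller's agility. If such a flight tracks exactly, the ball has radius \emph{zero} and the convergence is exponential. For this only the \emph{direction} of the required force needs to be regular (Corollary~1).

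\hd{(3)} The sharp exponent of the position error in terms of the moment bound, for nondegenerate H\"older forces (Proposition~3). The lower bound holds for all motions within the stated actuation and angular velocity limits. Within those limits, no number of neurons removes the ball for such disturbances.

We are not aware of earlier quadrotor results of type (2) or (3). Several ingredients are borrowed. The geometric errors come from \cite{LLM10}, and the saturated attitude law with a shrinking boundary layer is a classical robust control device. The scaling weights, and the principle that a homogeneous controller has error proportional to measurement noise, come from higher-order sliding modes \cite{Levant}; here the benchmark's error plays the part of the noise. The scale update is a variant of zooming in quantized control \cite{LN}. Comparison with a clairvoyant policy is the theme of competitive control \cite{GH}.

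Section II formulates the problem. Section III gives the controller and the propositions, and Section IV concludes. The proofs are in the Appendix.

\section{Problem Formulation}

\subsection{Quadrotor Dynamics with Disturbances}

All quantities are nondimensional. In North-East-Down frames the plant is
\begin{equation}
\dot x=v,\qquad \dot v=-\mu fR\ez+g\ez+\phi_x,\qquad
\dot R=R[\Omega]_\times,\qquad J\dot\Omega=KM-\Omega\times J\Omega+J\phi_R .
\label{plant}
\end{equation}
Here $R\in\mathbf{SO}(3)$ and $[a]_\times b=a\times b$. We write $\bullet^\vee$ for the inverse of $[\bullet]_\times$ and $\bullet^{[j]}$ for the $j$th component. The inputs are the commanded thrust $f\in[0,\bar f]$ and moment $M\in\mathbb R^3$. The unknown constant $\mu$ is the thrust efficiency divided by the mass. The unknown constant matrix $K$ is the moment efficiency. The miscalibrated rotor allocation of \cite{Gao} gives a positive diagonal $K$. As in the stability analysis of \cite{Gao}, the state is measured and limits on individual rotors are not imposed.

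We are given a desired position $x_d(t)$, with $\dot x_d$ Lipschitz, and a heading $b_{1d}(t)\in\mathbf S^2$. The \emph{required force} per unit mass is
\[
d:=g\ez+\phi_x-\ddot x_d .
\]
Throughout, a bound on a second derivative means that the first derivative is Lipschitz with that constant.

\hd{Assumption 1: (Known Bounds)} The disturbances $\phi_x,\phi_R$ are measurable in time and continuous in the state. For known positive constants,
\[
\mu_-\le\mu\le\mu_+,\qquad J_-I\preceq J=J^\top\preceq J_+I,\qquad K+K^\top\succeq2k_-I,\qquad\|K\|\le k_+ .
\]
Bounds on $\|\phi_R\|$, $\|\dot b_{1d}\|$ and $\|\ddot b_{1d}\|$ are known. For a known $\delta\in(0,1]$, at all times and states,
\begin{equation}
\|d\|\le\mu_-\bar f-2\delta .
\label{margin}
\end{equation}

The margin $\delta$ may be arbitrarily small. A condition like \eqref{margin} is needed, since a constant $d$ with $\|d\|>\mu\bar f$ makes the error diverge. Proposition~2 also uses the following.

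\hd{Assumption 2:} $\phi_x=\phi_x(t,x,v)$, and $\|\phi_x(t,x,v)-\phi_x(t,x',v')\|\le\Lambda(\|x-x'\|+\|v-v'\|)$ for a known $\Lambda$.

\subsection{Control Problem on $\mathbf{SE}(3)$}

Let $R_c$ be the attitude computed by the controller, and let $\Omega_c:=(R_c^\top\dot R_c)^\vee$. The errors are
\[
e_x:=x-x_d,\quad e_v:=v-\dot x_d,\quad
e_R:=\tfrac12(R_c^\top R-R^\top R_c)^\vee,\quad e_\Omega:=\Omega-R^\top R_c\Omega_c ,
\]
and $z:=(e_x,e_v,e_R,e_\Omega)$. The attitude with thrust axis $c\in\mathbf S^2$ and heading $b_{1d}$ is
\[
\mathcal R(c,b_{1d}):=[\,b_2\times c,\ b_2,\ c\,],\qquad b_2:=\frac{c\times b_{1d}}{\|c\times b_{1d}\|}.
\]
Near-Exponential Stability (NES) \cite{Gao} is the estimate
\begin{equation}
\|z(t)\|\le\alpha\|z(0)\|e^{-\beta t}+\epsilon\qquad(t\ge0,\ \|z(0)\|\le\mathfrak d),
\label{NES}
\end{equation}
where $\epsilon>0$ can be made arbitrarily small by design. It does not say what a given radius costs, or when radius zero is possible. To address this we compare the closed loop with other flights in the same disturbance field.

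\hd{Definition 1: (Benchmark Flight)} A benchmark flight of \emph{agility} $L$ on $[t_0,\infty)$ is a solution of
\[
\ddot x^*=-a^*b^*+g\ez+\phi_x(t,x^*,\dot x^*),
\]
with any initial state, where $a^*(t)$ is measurable, $b^*(t)\in\mathbf S^2$, and
\begin{equation}
\delta\le a^*\le\mu_-\bar f-\delta,\qquad\|b^*\times b_{1d}\|\ge\delta,\qquad\|\ddot b^*\|\le L .
\label{bench}
\end{equation}
Its \emph{radius} is $\epsilon^*:=\sup_{t\ge t_0}\|x^*-x_d\|$. Its attitude is $R^*:=\mathcal R(b^*,b_{1d})$, and $\Omega^*:=(R^{*\top}\dot R^*)^\vee$.

A motion of \eqref{plant} with $\|\dot\Omega\|+\|\Omega\|^2\le L$ gives a benchmark flight with $a^*=\mu f$ and $b^*=R\ez$, provided it meets the first two conditions in \eqref{bench}. Its inputs may depend on the true model and on the entire future disturbance, and its thrust may switch arbitrarily fast. The controller is never given a benchmark.

\section{Sliced Adaptive-Scale Geometric Control on $\mathbf{SE}(3)$}

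The controller has a bandwidth $\omega\ge1$ and three constants $\varsigma,\eta\in(0,1)$ and $U>0$, which are fixed in the Appendix independently of $\omega$. Put $\tau:=\eta^{17}$ and $\rho:=\omega^{-2}$.

\hd{Notation 1: (Scaled Variables)} In Sections III-A and III-B, time is $\omega t$, angular velocities are divided by $\omega$, and $M$ and $\phi_R$ are divided by $\omega^2$. We keep the same symbols and put $y:=\omega^2e_x$. The rotational equations keep their form, $\dot y=\omega e_v$, and
\begin{equation}
\ddot y=-\mu fR\ez+d .
\label{ydyn}
\end{equation}

\subsection{Geometric Attitude Control}

The controller first brakes the rotation. It applies $f=0$ and $M=-U\Omega/\|\Omega\|$, with $R_c\equiv R(0)$, until the first time $T_0\ge0$ at which $\|\Omega\|\le\rho$. It then sets $R_c=R(T_0)$ and $\Omega_c=0$. From then on $R_c$ and $\Omega_c$ are continuous, and
\begin{equation}
M:=-\frac{U\sigma_R}{\max\{\|\sigma_R\|,\rho e^{-2(t-T_0)}\}},\qquad\sigma_R:=e_\Omega+6e_R .
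\label{moment}
\end{equation}

Let $\chi_0(\theta):=1-3\theta^2+2\theta^3$ and $\chi_1(\theta):=\theta(1-\theta)^2$. Let $G(t)\in\mathbf{SO}(3)$ be a curve with body angular velocity $\Omega_G$. A \emph{slew} to $G$, of duration $T$ from time $t'$, is
\[
R_c(t):=G(t)\exp\big(\chi_0(\theta)[\nu_0]_\times\big)\exp\big(T\chi_1(\theta)[\nu_1]_\times\big),\qquad\theta=(t-t')/T .
\]
Here $\exp[\nu_0]_\times=G^\top R_c$ with $\|\nu_0\|\le\pi$, and $\nu_1=\Omega_c-R_c^\top G\Omega_G$, both evaluated at $t'$. The slew starts at the current $(R_c,\Omega_c)$ and ends at $(G,\Omega_G)$.

\subsection{Thrust and Attitude Commands}

From time $T_0$, the commands $f$ and $R_c$ are produced by three stages, beginning with Stage~1.

\subsubsection{\textbf{Stage 1, Recovery}}
Let $t'$ be the starting time. Let $T$ be the least positive multiple of $\tau$ with $6\|y(t')\|/T^2+4\|\dot y(t')\|/T\le\delta$. With $\theta=(t-t')/T$, put
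\[
y_r:=\chi_0(\theta)y(t')+T\chi_1(\theta)\dot y(t'),\qquad\tilde y:=y-y_r,\qquad\sigma_x:=\dot{\tilde y}+\tilde y .
\]
Then $\|\ddot y_r\|\le\delta$. Apply $f=\bar f$. At each time $t'+k\tau<t'+T$, $k\ge0$, let $n_k:=\sigma_x/\|\sigma_x\|$, or $n_k:=\ez$ if $\sigma_x=0$. Slew in time $\tau^2$ to a constant rotation with third column $n_k$, and hold it for the rest of the period. At $t'+T$ go to Stage~2.

\subsubsection{\textbf{Stage 2, Probing}}
Apply $f=0$. Hold $R_c$ for a time $\tau$, and let $\gamma$ be the increment of $\dot y$ over this interval. Put $c_0:=\gamma/\|\gamma\|$. If $\gamma=0$ or $\|c_0\times b_{1d}\|<\delta/2$, return to Stage~1. Otherwise slew in time $\tau$ to $\mathcal R(c_0,b_{1d}(t))$ and go to Stage~3. Since the thrust is off, $c_0$ measures the direction of the required force whatever the mass.

\subsubsection{\textbf{Stage 3, Sliced Tracking}}
Let $(A_f,B_f,C_f)$ be a minimal realization of
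\[
\Gamma(\lambda):=\frac6\delta\,\frac{(\lambda+1)^3}{(1+\varsigma\lambda)^4}.
\]
The states are a frame $Q\in\mathbf{SO}(3)$, its angular velocity $\varpi$, filter states $\zeta_1,\zeta_2\in\mathbb R^4$ and a time scale $h$. They start at $Q=R_c$, $\varpi=0$, $\zeta_j=0$ and $h=\eta^4$. Two lateral slices, $j=1,2$, steer the frame:
\begin{equation}
\begin{gathered}
h\dot\zeta_j=A_f\zeta_j+B_f\,(Q^\top y)^{[j]}/h^4,\qquad w:=(-C_f\zeta_1,-C_f\zeta_2,0)^\top,\\
\dot Q=Q[\varpi]_\times,\qquad\dot\varpi=w\times\ez,\qquad c:=Q\ez,\qquad R_c:=\mathcal R(c,b_{1d}).
\end{gathered}
\label{lateral}
\end{equation}
The axial slice sets the thrust, where $\sat$ is the projection onto $[0,1]$:
\begin{equation}
f:=\bar f\,\sat\big(c\cdot(\dot y+y/h^2)/h^3\big).
\label{thrust}
\end{equation}
The scale obeys $\dot h=-h$. An \emph{overflow} occurs when $\|y\|\ge h^4$. If $h<\eta^2$ at an overflow, replace $h$ by $h/\eta$ and set $\zeta_1=\zeta_2=0$. Return to Stage~1 as soon as
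\begin{equation}
\text{an overflow occurs with }h\ge\eta^2,\quad\text{or}\quad\|\varpi\|=\eta,\quad\text{or}\quad\|c\times b_{1d}\|=\delta/4 .
\label{exit}
\end{equation}

\subsection{Propositions}

We return to the original variables. There are $\varsigma,\eta,U$ and positive constants $\omega_0,\kappa,C$, depending only on $\bar f$ and the known constants in the assumptions, such that the following statements hold for every $\omega\ge\omega_0$, every initial state and every closed-loop solution.

\hd{Proposition 1: (Global Convergence to a Ball and NES with Bounded Inputs)} Under Assumption~1, solutions exist for all $t\ge0$ and have finitely many switches on bounded intervals. The inputs satisfy $0\le f\le\bar f$ and $\|M\|\le\bar M:=U\omega^2$. There is a time $T_1$, bounded in terms of $\omega$ and $\|z(0)\|$, such that for $t\ge T_1$
\[
\|e_x\|\le\frac C{\omega^2},\qquad\|e_v\|\le\frac C\omega,\qquad
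\|e_R\|+\|e_\Omega\|\le\frac C\omega e^{-2\omega(t-T_1)},\qquad\|\Omega\|^2+\|\dot\Omega\|\le C\omega^2 .
\]
For all $\mathfrak d,\beta>0$, estimate \eqref{NES} holds with $\epsilon=C/\omega$ and some $\alpha=\alpha(\mathfrak d,\beta,\omega)$.

This proposition allows the required force to vanish or jump. It measures the attitude against $R_c$, which follows the heading only in Stage~3. The main result measures it against the benchmark.

\hd{Proposition 2: (Global Exponential Convergence to the Benchmark Radius)} Let Assumptions~1 and~2 hold. Take any benchmark flight of agility $\kappa\omega^2$ on any interval $[t_0,\infty)$, and put
\[
T_2:=\max\{t_0,T_1\}+C/\omega,\qquad E(t):=e^{-\omega(t-T_2)}+(\omega^2\epsilon^*)^{1/4}.
\]
Then for all $t\ge T_2$,
\begin{equation}
\|e_x\|\le C\omega^{-2}E^4,\qquad\|e_v\|\le C\omega^{-1}E^2,\qquad
\|R-R^*\|\le CE^2,\qquad\|\Omega-\Omega^*\|\le C\omega E .
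\label{main}
\end{equation}
If $\omega^2\epsilon^*\le\kappa$, the controller stays in Stage~3 after $T_2$. In all cases,
\begin{equation}
\limsup_{t\to\infty}\|x-x_d\|\le C\limsup_{t\to\infty}\|x^*-x_d\| .
\label{oracle}
\end{equation}

\hd{Corollary 1: (Radius Zero)} Let Assumptions~1 and~2 hold. Suppose that $d_0(t):=g\ez+\phi_x(t,x_d,\dot x_d)-\ddot x_d$ satisfies $\|d_0\|\ge\delta$ and $\|d_0\times b_{1d}\|\ge\delta\|d_0\|$. Consider the condition
\begin{equation}
d_0/\|d_0\|\text{ agrees almost everywhere with a curve whose second derivative is bounded by some }L .
\label{dir}
\end{equation}
Condition \eqref{dir} is necessary for \eqref{plant} to have a motion with $x\equiv x_d$, $f\ge0$ and bounded $M,\Omega$. If it holds and $\kappa\omega^2\ge L$, then from every initial state $e_x,e_v,e_R,e_\Omega$ converge to zero exponentially, with rate at least $\omega$.

No continuity of $\|d_0\|$, or of $\phi_R$ in time, is required here. For the next result let $[d]_s$ be the $s$-H\"older seminorm of $d$ if $0<s\le1$, and the $(s-1)$-H\"older seminorm of $\dot d$ if $1<s<2$. Let $[\,\cdot\,]_0$ be the supremum norm.

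\hd{Proposition 3: (Sharp Size of the Ball)} Fix $\mathcal H>0$.

(a) Let Assumption~1 hold, let $\phi_x$ depend on time only, and let $0<s<2$. Suppose $[d]_s\le\mathcal H$, $\|d\|\ge2\delta$ and $\|d\times b_{1d}\|\ge2\delta\|d\|$. For all sufficiently large $\omega$,
\[
\limsup_{t\to\infty}\|e_x\|\le C_s\,\omega^{-2(2+s)/(2-s)} .
\]
The constant $C_s$ and the threshold for $\omega$ depend only on $s$, $\mathcal H$ and the known constants.

(b) Let $x_d\equiv0$, $0\le s<2$ and $B>0$. There is $c_s=c_s(\mathcal H,B)>0$ with the following property. For each $\omega\ge1$ there is a smooth $\phi_x(t)$ with $[\phi_x]_s\le\mathcal H$ and $\|\phi_x\|\le\mathcal H\omega^{-2s/(2-s)}$, such that every motion of \eqref{plant} that eventually obeys $\mu|f|\le B$ and $\|\Omega\|^2+\|\dot\Omega\|\le B\omega^2$ has
\[
\limsup_{t\to\infty}\|e_x\|\ge c_s\,\omega^{-2(2+s)/(2-s)} .
\]

\hd{Remark 1:} Let $b_{1d}$ be horizontal, $\delta<1/2$ and $2\delta<g<\mu_-\bar f-2\delta$. For $s>0$ and large $\omega$, the disturbance in (b) meets the hypotheses of (a). For $s=0$ and small $\mathcal H$, it meets those of Proposition~1. Hence the order $\bar M^{-(2+s)/(2-s)}$ is sharp for each $s\in[0,2)$, and one controller attains it without knowing $s$.

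\hd{Remark 2:} The floor $a^*\ge\delta$ in \eqref{bench} cannot be replaced by $a^*\ge0$. Take $x_d\equiv0$, a constant $b_{1d}$, and any deterministic causal controller that keeps $\mu|f|\le B$ and $\|\Omega\|\le B$. Fix a small $a>0$ and a large $T$. Let $d=0$ except on the intervals $[kT,kT+a/(2B^2)]$. On the $k$th one let $d=an_k$, with a unit vector $n_k$ chosen inductively to be orthogonal to $b_{1d}$ and $R(kT)\ez$. There $n_k\cdot\ddot e_x\ge a/2$, so $e_x$ does not tend to zero. A flight that knows the $n_k$ in advance turns about $b_{1d}$ during the pauses, with agility of order $T^{-2}$, and has zero error.

\hd{Proofs of Propositions:} These are given in the Appendix.

\section{Conclusion}

Under known uncertainty bounds, a thrust margin and enough moment, the local NES property of \cite{Gao} can be obtained from every initial state with bounded inputs. Under Assumption~2, the ultimate position error is within a constant factor of that of every benchmark flight of agility $\kappa\omega^2$, and it vanishes when such a flight tracks exactly. The constants in our proof are very conservative and are not meant as tuning rules. We have not treated sensor noise, sampling or rotor limits. Two questions remain: \textit{(1) Can the benchmark be allowed nearly the same moment bound as the controller?} \textit{(2) Does \eqref{oracle} extend to forces that depend on the attitude?}

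\appendix

We use the scaled variables of Notation~1, except where stated. Put $\bar a:=\max\{1,\mu_+\bar f\}$, so that $\|\ddot y\|\le2\bar a$. Constants implied by $O(\cdot)$ depend only on $\delta$ and $\bar a$, and never on $\eta$. Constants $C$ may also depend on $\eta$, $U$ and the other known data, but not on $\omega$.

The parameters are chosen in this order. Lemma~2 fixes $\varsigma$ and the filter from $\delta$ and $\bar a$. Next, $\eta$ is taken small enough for the finitely many comparisons below, and $\kappa:=\tau^4/(8\bar a)$. Lemma~1 then fixes $U$. Finally, $\omega_0$ is so large that, in scaled variables,
\[
\|\phi_R\|,\ \|\dot b_{1d}\|,\ \|\ddot b_{1d}\|\le1,\qquad\bar\rho:=\rho\sqrt{J_+/J_-}\le\tau ,
\]
and $\Lambda/\omega\le\eta$ when Assumption~2 is used. If $t$ is an endpoint of an interval $I$, Taylor's formula gives, for any curve $F$,
\begin{equation}
\|\dot F(t)\|\le\frac2{|I|}\sup_I\|F\|+\frac{|I|}2\sup_I\|\ddot F\| .
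\label{taylor}
\end{equation}

\subsection{Error Dynamics}

\subsubsection{Bounds Built into the Controller}
While Stage~3 runs, $h<\eta$, $\|y\|\le h^4$, $\varpi^{[3]}=0$ and $\|\dot c\|=\|\varpi\|\le\eta$. In the time variable $\int dt/h$, each filter is a stable linear system that starts from zero and has input bounded by one. Hence $\zeta_j$, $w$ and $\ddot c$ are $O(1)$. Since $\|c\times b_{1d}\|\ge\delta/4$, so are $\Omega_c$ and $\dot\Omega_c$.

During the slew of Stage~2, $\|c_0\times b_{1d}\|\ge\delta/2-\tau>\delta/4$. Every slew starts with $\Omega_c=O(1)$ and lasts $\tau$ or $\tau^2$. Thus $\Omega_c$ and $\dot\Omega_c$ are bounded after $T_0$ by a constant that depends only on $\delta,\bar a,\eta$.

Each Stage~1 lasts at least $\tau$. After $n$ resets in a Stage~3 that began at $t_s$, we have $h=\eta^{4-n}e^{-(t-t_s)}<\eta$. So switching times cannot accumulate. Between switches the Carath\'eodory existence conditions hold. Bounded inputs and disturbances exclude finite escape, because the gyroscopic term does no work. All solutions therefore extend to $[0,\infty)$.

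\subsubsection{Translational Error Dynamics}
Given a benchmark flight, let $y^*:=\omega^2(x^*-x_d)$, let $d^*$ be the value of $d$ along it, and put $p:=y-y^*$. In Stage~3,
\begin{equation}
\ddot p=-\mu fc+a^*b^*+\Delta,\qquad\Delta:=\mu f(c-R\ez)+d-d^* ,
\label{pdyn}
\end{equation}
and Assumption~2 gives $\|d-d^*\|\le\eta(\|p\|+\|\dot p\|)$. Define
\[
q:=Q^\top p,\qquad u:=Q^\top\dot p+\varpi\times q,\qquad\vartheta:=Q^\top b^* .
\]
Differentiation yields
\begin{align*}
\dot q&=u-2\varpi\times q,\qquad
\dot u=Q^\top\ddot p+\dot\varpi\times q-\varpi\times(\varpi\times q),\\
\ddot\vartheta&=\vartheta^{[3]}w-(\vartheta\cdot w)\ez+\varpi\times(\varpi\times\vartheta)-2\varpi\times Q^\top\dot b^*+Q^\top\ddot b^* .
\end{align*}
A benchmark of agility $\kappa\omega^2$ has $\|\ddot b^*\|\le\kappa$ in scaled time. By \eqref{taylor}, $\|\dot b^*\|\le2\sqrt\kappa\le\tau$. Since $Q^\top c=\ez$, the term $\mu fc$ drops out of the lateral components. For $j=1,2$,
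\begin{equation}
\dot q^{[j]}=u^{[j]}+r_{1j},\qquad
\dot u^{[j]}=a^*\vartheta^{[j]}+r_{2j},\qquad
\ddot\vartheta^{[j]}=\vartheta^{[3]}w^{[j]}+O(\eta^2),
\label{chain}
\end{equation}
where $r_{1j}=O(\|p\|)$ and $r_{2j}=O(\|p\|+\|\Delta\|)$. The benchmark thrust thus appears as a measurable gain inside a chain of four integrators. It is never differentiated.

\subsubsection{Rotational Error Dynamics}
Let $\Theta\in[0,\pi]$ be the rotation angle of $R_c^\top R$. Then $\|e_R\|=\sin\Theta$ and $\|R-R_c\|\le\Theta$. We use the standard identities \cite{LLM10}
\[
\tfrac d{dt}(1-\cos\Theta)=e_R\cdot e_\Omega,\qquad\|\dot e_R\|\le\|e_\Omega\|,\qquad
\dot e_\Omega=\dot\Omega+[\Omega]_\times R^\top R_c\Omega_c-R^\top R_c\dot\Omega_c .
\]
If $t\ge T_0$ and $\|\sigma_R\|\le1$, then $\|e_\Omega\|\le7$. The bounds on $\Omega_c$ and $\dot\Omega_c$ then give
\begin{equation}
\|J\dot\sigma_R-KM\|\le C_1,
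\label{sdyn}
\end{equation}
with $C_1$ independent of $U$ and $\omega$.

\subsection{Lyapunov Candidates}

\subsubsection{Candidate for the Attitude Error}
Set $U:=(C_1+2J_+)/k_-$.

\hd{Lemma 1:} We have $T_0\le C\|\Omega(0)\|$, and $\|\Omega\|\le C\|\Omega(0)\|$ on $[0,T_0]$. For $t\ge T_0$,
\[
\Theta\le\bar\rho e^{-2(t-T_0)},\qquad\|e_\Omega\|\le7\bar\rho e^{-2(t-T_0)} .
\]

\hd{Proof of Lemma 1:} During braking, $(\Omega^\top J\Omega)^{1/2}$ has derivative at most $-(k_-U-J_+)/\sqrt{J_+}\le-\sqrt{J_+}$. This gives the first two claims.

Let $\mathcal V_R:=(\sigma_R^\top J\sigma_R/J_+)^{1/2}\le\|\sigma_R\|$, so that $\mathcal V_R(T_0)\le\rho$. Whenever $\mathcal V_R\ge\rho e^{-2(t-T_0)}$ and $\|\sigma_R\|\le1$, \eqref{moment} and \eqref{sdyn} give $\dot{\mathcal V}_R\le-(k_-U-C_1)/J_+=-2$. By comparison, $\mathcal V_R\le\rho e^{-2(t-T_0)}$, and so $\|\sigma_R\|\le\bar\rho e^{-2(t-T_0)}<1$, for all $t\ge T_0$.

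For $0<\Theta\le1$ we have $\dot\Theta\le-6\sin\Theta+\|\sigma_R\|\le-3\Theta+\bar\rho e^{-2(t-T_0)}$. Since $\Theta(T_0)=0$, comparison gives the bound on $\Theta$. Finally, $e_\Omega=\sigma_R-6e_R$. \hfill$\blacksquare$

\subsubsection{Candidate for a Lateral Slice}
For $\xi=(\xi_1,\xi_2,\xi_3,\xi_4,\zeta)\in\mathbb R^8$, define
\[
\mathcal A(a)\xi:=(\xi_2,\ a\xi_3,\ \xi_4,\ -C_f\zeta,\ A_f\zeta+B_f\xi_1).
\]

\hd{Lemma 2:} For small enough $\varsigma$ there are $P\succ0$ and $\varepsilon>0$ such that $2\xi^\top P\mathcal A(a)\xi\le-\varepsilon\xi^\top P\xi$ for all $\xi$ and all $a\in[\delta,\bar a]$.

\hd{Proof of Lemma 2:} This is an application of the circle criterion. Consider $\dot\xi=\mathcal A(\delta)\xi+\mathcal B\upsilon$, where $\mathcal B$ is the second coordinate vector. Its transfer function from $\upsilon$ to $-\xi_3$ is $\mathcal T_\varsigma:=\Gamma/(\lambda^4+\delta\Gamma)$. For $0<\varsigma<1$ this has degree eight, so the realization is minimal.

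On $\operatorname{Re}\lambda\ge0$ we have $|\lambda|\le|\lambda+1|$, and hence $|\lambda^4/(\lambda+1)^3-\lambda|\le3$. Therefore, for $\varsigma=0$,
\[
\operatorname{Re}\frac1{\mathcal T_0}=\delta+\frac\delta6\operatorname{Re}\frac{\lambda^4}{(\lambda+1)^3}\ge\frac\delta2 .
\]
So $\mathcal T_0$ is stable and strictly proper, and has nonnegative real part on this half-plane. With $D:=(1+\varsigma\lambda)^{-4}-1$,
\[
\mathcal T_\varsigma=\frac{\mathcal T_0+\mathcal T_0D}{1+\delta\mathcal T_0D},\qquad|\mathcal T_0D|\le4\varsigma|\lambda\mathcal T_0| .
\]
Thus $\mathcal T_\varsigma\to\mathcal T_0$ uniformly on the half-plane as $\varsigma\to0$. Fix $\varsigma$ so that $Z:=1+(\bar a-\delta)\mathcal T_\varsigma$ is stable and $\operatorname{Re}Z\ge1/2$ there. Then $Z$ is strictly positive real.

By the Kalman--Yakubovich--Popov lemma \cite[Lemma 6.3]{Khalil}, a minimal realization of a strictly positive real function, with input $\upsilon$ and output $o$, admits $P\succ0$ and $\varepsilon>0$ with $2\xi^\top P\dot\xi\le-\varepsilon\xi^\top P\xi+2\upsilon o$ for all $\xi,\upsilon$. Here $o=\upsilon-(\bar a-\delta)\xi_3$. Taking $\upsilon=(a-\delta)\xi_3$ gives $\dot\xi=\mathcal A(a)\xi$ and $\upsilon o=(a-\delta)(a-\bar a)\xi_3^2\le0$. \hfill$\blacksquare$

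\subsection{Stability Proof}

\subsubsection{\textbf{Proof of Proposition 1}}
Consider any Stage~1. Initially $\tilde y=\sigma_x=0$, and
\[
\dot\sigma_x=-\mu\bar fR\ez+(d-\ddot y_r)+\dot{\tilde y},\qquad\|d-\ddot y_r\|\le\mu\bar f-\delta .
\]
Take $\eta$ so small that $15\bar a\tau\le\delta$. As long as $\|\sigma_x\|\le6\bar a\tau$, the equation $\dot{\tilde y}=-\tilde y+\sigma_x$ gives $\|\tilde y\|\le6\bar a\tau$ and $\|\dot{\tilde y}\|\le12\bar a\tau$. Hence $\|\dot\sigma_x\|\le2\bar a$.

By Lemma~1, the integral of $\|R\ez-n_k\|$ over the $k$th period is at most $2\tau^2+\bar\rho\tau\le3\tau^2$. The samples $\sigma_k:=\sigma_x(t'+k\tau)$ therefore satisfy
\[
\|\sigma_{k+1}\|\le\big|\,\|\sigma_k\|-\mu\bar f\tau\,\big|+(\mu\bar f-\delta+15\bar a\tau)\tau\le\max\{\|\sigma_k\|,2\bar a\tau\}.
\]
So $\|\sigma_k\|\le2\bar a\tau$ and $\|\sigma_x\|\le4\bar a\tau$, and the level $6\bar a\tau$ is never reached. Since $y_r=\dot y_r=0$ at the end of Stage~1, and Stage~2 lasts at most $2\tau$,
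\begin{equation}
\|y\|+\|\dot y\|=O(\tau)\quad\text{throughout every Stage 2.}
\label{small}
\end{equation}
In particular, Stage~3 starts with $\|y\|<\eta^{16}=h^4$.

During Stage~3, $\|y\|\le1$. Also $\dot y=O(1)$, by integration during the first unit of time and by \eqref{taylor} afterwards. Let $T_1$ be the end of the first Stage~1. Every later Stage~1 starts with $y,\dot y=O(1)$, and so lasts $O(1)$. Thus $y,\dot y=O(1)$ on $[T_1,\infty)$. With Lemma~1 and \eqref{plant}, this gives the displayed bounds after undoing the scaling.

Let $N:=\|y(0)\|+\|\dot y(0)\|+\|\Omega(0)\|$. Lemma~1 gives $T_0\le CN$, $\|\dot y(T_0)\|\le CN$ and $\|y(T_0)\|\le C(1+N)^2$. Hence $T_1\le C(1+N)$, and $\|y\|+\|\dot y\|\le C(1+N)^2$ on $[0,T_1]$. During braking, $\|e_R\|+\|e_\Omega\|\le C(N+N^2)$.

In the original variables, therefore, $\|z\|\le C/\omega+C\omega(N+N^2)$ before $T_1$, and $\|z\|\le C/\omega$ afterwards. Since $N\le3\omega^2\|z(0)\|$, both $N$ and $T_1$ are bounded when $\|z(0)\|\le\mathfrak d$. This proves \eqref{NES}. \hfill$\blacksquare$

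\subsubsection{\textbf{Proof of Proposition 2 and Corollary 1}}
Restricting the benchmark, we may assume $t_0\ge T_1$. Put $\ell_*:=(8\bar a\omega^2\epsilon^*)^{1/4}$. Since $\|\ddot y^*\|\le2\bar a$, \eqref{taylor} gives
\[
\|y^*\|\le\ell_*^4,\qquad\|\dot y^*\|\le\ell_*^2\qquad(t\ge t_0).
\]
If $\omega^2\epsilon^*>\kappa$, then $E\ge\kappa^{1/4}$, and \eqref{main} follows from Proposition~1 and $\Omega^*=O(1)$. So assume $\omega^2\epsilon^*\le\kappa$, that is, $\ell_*\le\tau$.

Consider a Stage~2 that begins at or after $t_0$. There $\ddot y=\ddot y^*+a^*b^*+d-d^*$, and $d-d^*=O(\tau)$ by \eqref{small}. Hence $\gamma=(\int a^*)\,b^*+O(\tau^2)$, where $\int a^*\ge\delta\tau$ and $b^*$ is evaluated at any time in the stage. It follows that $c_0=b^*+O(\tau)$, so the test is passed and Stage~3 starts. Call such a run of Stage~3 \emph{fresh}. At its starting time $\varpi=0$, and so
\begin{equation}
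p,\ \dot p,\ u,\ \vartheta-\ez,\ \dot\vartheta=O(\tau).
\label{fresh}
\end{equation}

Now take any run of Stage~3, from $t_s$ to $t_e\le\infty$. If it is fresh, put $t_1:=t_s$ and $\ell_1:=\eta^4$. Otherwise $t_s<t_0+2\tau$. In that case put $t_1:=t_0+1$ and $\ell_1:=\eta$, and assume $t_e>t_1$. Define
\[
\ell(t):=\max\{\ell_1e^{-(t-t_1)},\ell_*\},\qquad H(t):=\max\{h(t),\ell(t)\}.
\]
Then $H\le\eta$ for $t\ge t_1$. The functions $e^th$, $e^t\ell$ and $e^tH$ are nondecreasing. Lemma~1 gives $\Theta\le\ell^2$, so
\begin{equation}
\|\Delta\|\le\bar a\ell^2+\eta(\|p\|+\|\dot p\|).
\label{Delta}
\end{equation}
The next lemma is an interpolation estimate of Landau--Kolmogorov type. It shows that $H$ also bounds the errors that the controller cannot measure.

\hd{Lemma 3:} At each time $t\ge t_1$ of the run, for $j=1,2$,
\[
p=O(H^4),\quad\dot p=O(H^2),\quad u^{[j]}=O(H^3),\quad\vartheta^{[j]}=O(H^2),\quad\dot\vartheta^{[j]}=O(H).
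\]
Moreover $\vartheta^{[3]}=1-O(H^4)$, $c-b^*=O(H^2)$ and $\dot c-\dot b^*=O(H)$. At an overflow, these bounds hold with the value of $H$ just before the reset.

\hd{Proof of Lemma 3:} Fix $t$, write $H=H(t)$, and let $I:=[\max\{t_s,t-H\},t]\subset[t_0,\infty)$. On $I$ we have $H(\cdot)\le e^\eta H$, so $p=O(H^4)$. Also $\ddot p,\ddot\vartheta=O(1)$.

Suppose first that $|I|<H$. Then the run is fresh, $I$ starts at $t_s$, and $H\ge\eta^4/2$. So the quantities in \eqref{fresh} are $O(H^4)$ at $t_s$. We get $\dot p=O(H^2)$ on $I$ by integration up to time $t_s+H^2$, and afterwards by \eqref{taylor} on intervals of length $H^2$. By \eqref{Delta}, $r_{2j}=O(H^2)$. Integrating \eqref{chain} from $t_s$ now bounds $\dot\vartheta^{[j]}$, $\vartheta^{[j]}$ and $u^{[j]}$ in turn.

Suppose next that $|I|=H$. Every point of $I$ is an endpoint of a subinterval of length $H^2$, so \eqref{taylor} gives $\dot p=O(H^2)$ on $I$. Thus $r_{1j}=O(H^4)$ and $r_{2j}=O(H^2)$. Let $\psi\ge0$ be a fixed smooth bump, rescaled to have integral one and support inside the first third of $I$. Integration by parts in \eqref{chain} gives
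\[
\int\psi\,a^*\vartheta^{[j]}=\int\big(\ddot\psi\,q^{[j]}+\dot\psi\,r_{1j}-\psi\,r_{2j}\big)=O(H^2).
\]
The weight $\psi a^*$ is nonnegative with integral at least $\delta$, and $\vartheta^{[j]}$ is continuous. So $\vartheta^{[j]}=O(H^2)$ at some point of the first third. The same holds in the last third. By the mean value theorem, $\dot\vartheta^{[j]}=O(H)$ at some point. Since $\ddot\vartheta=O(1)$, both bounds extend to all of $I$. Then $\dot u^{[j]}=O(H^2)$ on $I$. The mean of $u^{[j]}=\dot q^{[j]}-r_{1j}$ over $I$ is $O(H^3)$, so $u^{[j]}=O(H^3)$.

In both cases $|\vartheta^{[3]}|=1-O(H^4)$ on $I$. By continuity, $\vartheta^{[3]}$ has one sign for all $t\ge t_1$. For a fresh run the sign is positive by \eqref{fresh}. For any other run take $t=t_1$, where $|I|=H=\eta$. If the sign were negative, \eqref{pdyn} and $f\ge0$ would give
\[
\tfrac d{dt}(c\cdot\dot p)=-\mu f+a^*\vartheta^{[3]}+O(\eta^2)\le-\delta/2\quad\text{on }I .
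\]
This contradicts $\dot p=O(\eta^2)$ on an interval of length $\eta$. So $\vartheta-\ez=O(H^2)$, and $\vartheta\cdot\dot\vartheta=0$ gives $\dot\vartheta=O(H)$. The last two claims follow from $b^*-c=Q(\vartheta-\ez)$. \hfill$\blacksquare$

\hd{Lemma 4:} Every overflow of the run at a time $t>t_1$ has $h(t^-)<\ell(t)/\eta$. Consequently $H\le\ell/\eta^2$ for $t\ge t_1$, and the run cannot end at a time $t\ge t_1$ with $\ell(t)\le\eta^4$.

\hd{Proof of Lemma 4:} The ratio $h/\ell$ is at most one at $t_1$ and does not increase between overflows. Suppose an overflow at $t''>t_1$ has $h(t''^-)\ge\ell(t'')/\eta$. Then there is an earlier overflow after $t_1$; let $t'$ be the last one. On $[t',t'')$ we have $\ell\le\eta h$. Also $h(t'^-)=\eta h(t')\ge\ell(t')$. So Lemma~3 applies with $H=h$ on $[t',t'')$, and with $H=\eta h(t')$ at $t'$. On $[t',t'')$ we get
\begin{equation}
\Delta=O(\eta h^2),\qquad\|y^*\|\le\eta^4h^4,\qquad\|\dot y^*\|\le\eta^2h^2 .
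\label{noise}
\end{equation}

\emph{Lateral slices.} For $j=1,2$ put
\[
\xi:=\big(q^{[j]}/h^4,\ u^{[j]}/h^3,\ \vartheta^{[j]}/h^2,\ \dot\vartheta^{[j]}/h,\ \zeta_j\big).
\]
By Lemma~3 and the filter reset, $\xi(t')=O(\eta)$, and $\xi=O(1)$ on $[t',t'')$. Equations \eqref{lateral}, \eqref{chain} and \eqref{noise} give
\[
h\dot\xi=\mathcal A(a^*(t))\xi+O(\eta).
\]
The remainder includes the term $h(4\xi_1,3\xi_2,2\xi_3,\xi_4,0)$ caused by $\dot h=-h$. By Lemma~2, $\mathcal V:=(\xi^\top P\xi)^{1/2}$ satisfies $h\dot{\mathcal V}\le-\frac\varepsilon2\mathcal V+O(\eta)$. Hence $\xi=O(\eta)$ on $[t',t'')$.

\emph{Axial slice.} Put $X:=c\cdot p/h^4$ and $Y:=X+c\cdot\dot p/h^2$. Both are $O(\eta)$ at $t'$. From \eqref{thrust}, \eqref{pdyn}, \eqref{noise} and Lemma~3,
\[
h^2\dot X=Y-X+O(\eta),\qquad h^2\dot Y=a^*-\mu f+Y-X+O(\eta),\qquad f=\bar f\sat\frac{Y+O(\eta)}h .
\]
Let $k_0\ge1$ bound the constants in these three remainders and in the initial values. Consider the rectangle $|X|\le5k_0\eta$, $|Y|\le3k_0\eta$, and take $\eta<\delta/(9k_0)$.
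\begin{itemize}
\item On the side $Y=3k_0\eta$ we have $f=\bar f$, because $h<\eta$. By \eqref{bench}, $h^2\dot Y\le-\delta+9k_0\eta<0$.
\item On the side $Y=-3k_0\eta$ we have $f=0$, so $h^2\dot Y\ge\delta-9k_0\eta>0$.
\item On the sides $X=\pm5k_0\eta$ we have $\pm h^2\dot X\le-k_0\eta$.
\end{itemize}
These signs persist near the sides, so the rectangle is invariant and $X=O(\eta)$.

The three slices together give $\|y\|\le\|q\|+\|y^*\|=O(\eta)h^4$ on $[t',t'')$. For small $\eta$ this contradicts the overflow at $t''$. The first claim follows, and with it $H\le\ell/\eta^2$.

If $\ell(t)\le\eta^4$, an overflow at $t$ has $h<\eta^3$. Also $H\le\eta^2$, so Lemma~3 gives $\|\varpi\|=\|\dot c\|\le\tau+O(\eta^2)<\eta$ and $\|c\times b_{1d}\|\ge\delta-O(\eta^4)>\delta/4$. None of the conditions \eqref{exit} holds. \hfill$\blacksquare$

\smallskip
By Lemma~4, a fresh run never ends. Nor does any other run that reaches the time $t_2:=t_0+1+3\ln(1/\eta)$. If the controller is not in Stage~3 at $t_2$, it is in Stage~1, or in a Stage~2 that began after $t_0$. A fresh run then starts within time $O(1)$.

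So from a time $T_2=t_0+C$ onward the controller is in a final run with $t_1\le T_2$, and $\ell(t)\le e^{-(t-T_2)}+\ell_*$. The map $\mathcal R$ is smooth on the compact set $\|c\times b_{1d}\|\ge\delta/4$. Lemmas~1, 3 and~4 therefore give
\[
\|y\|\le C\ell^4,\qquad\|\dot y\|\le C\ell^2,\qquad\|R-R^*\|\le C\ell^2,\qquad\|\Omega-\Omega^*\|\le C\ell .
\]
Undoing the scaling proves \eqref{main}. Applying it on $[t_0,\infty)$ and letting $t_0\to\infty$ proves \eqref{oracle}.

For Corollary~1 we use the original variables. If $x\equiv x_d$ and $f\ge0$, then $\mu fR\ez=d_0$, so $R\ez=d_0/\|d_0\|$ almost everywhere. Bounded $M$ and $\Omega$ make the second derivative of $R\ez$ bounded, which gives \eqref{dir}. Conversely, under \eqref{dir}, the choice $x^*=x_d$, $a^*=\|d_0\|$, $b^*=d_0/\|d_0\|$ is a benchmark flight of agility $L$ and radius zero. Apply Propositions~1 and~2. \hfill$\blacksquare$

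\subsubsection{\textbf{Proof of Proposition 3}}
We use the original variables. Constants may now also depend on $s$, $\mathcal H$ and $B$.

(a) Choose $\varphi\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,2,3$. Put
\[
\Phi(\theta):=\theta_+-\int(\theta-\theta')_+\varphi(\theta')\,d\theta' .
\]
Then $\Phi$ is supported in $[-1,1]$, and $\Phi''$ is the unit mass at zero minus $\varphi$. Testing against $\theta^2$ and $\theta^3$ gives $\int\Phi=\int\theta\Phi=0$. For $\varrho>0$ and $t\ge\varrho$, define
\[
d_\varrho(t):=\int\varphi(\theta)d(t-\varrho\theta)\,d\theta,\qquad
x^*(t):=x_d(t)+\varrho^2\int\Phi(\theta)d(t-\varrho\theta)\,d\theta .
\]
Then $\ddot x^*-\ddot x_d=d-d_\varrho$. On $[t-\varrho,t+\varrho]$, the function $d$ is within $\mathcal H\varrho^s$ of an affine function. The kernels $\Phi$, $\Phi''$ and $\varphi''$ annihilate affine functions. Hence
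\[
\|x^*-x_d\|\le C\varrho^{2+s},\qquad\|d-d_\varrho\|\le C\varrho^s,\qquad\|\ddot d_\varrho\|\le C\varrho^{s-2}.
\]
Since $d_\varrho$ is bounded, \eqref{taylor} also gives $\|\dot d_\varrho\|^2\le C\varrho^{s-2}$. For small $\varrho$, therefore, $a^*:=\|d_\varrho\|$ and $b^*:=d_\varrho/\|d_\varrho\|$ satisfy \eqref{bench} with $L=C_2\varrho^{s-2}$ for a constant $C_2$. Choose $\varrho$ so that $L=\kappa\omega^2$, and apply \eqref{oracle}.

(b) For $\nu\ge1$ let
\[
\phi_x(t):=a(\cos\nu t,\cos2\nu t,\cos3\nu t)^\top,\qquad a:=c_1\nu^{-s}.
\]
Here $c_1>0$ is independent of $\nu$, and so small that $[\phi_x]_s\le\mathcal H$ and $\|\phi_x\|\le\mathcal H\nu^{-s}$. By linear independence, there are $\psi_1,\psi_2,\psi_3\in C_c^\infty(0,2\pi)$ with $\int\psi_j=0$ such that, for $i=1,2,3$, the integral $\int\psi_j(\theta)\cos i\theta\,d\theta$ is one if $i=j$ and zero otherwise.

Take any motion as in the statement, and a late interval $I=[t',t'+2\pi/\nu]$ with $\nu t'\in2\pi\mathbb Z$. Put $b:=R\ez$, so that $\|\ddot b\|\le B\omega^2$ on $I$. Choose a unit vector $n$ orthogonal to $b(t')$ and $\dot b(t')$. Then $|n\cdot b|\le C\omega^2/\nu^2$ on $I$. Choose $j$ with $|n^{[j]}|\ge1/\sqrt3$. Multiply
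\[
n\cdot\ddot e_x=-\mu f\,n\cdot b+gn^{[3]}+n\cdot\phi_x
\]
by $\nu\psi_j(\nu(t-t'))$, integrate over $I$, and integrate by parts twice on the left. This gives
\[
\frac{c_1\nu^{-s}}{\sqrt3}\le C\nu^2\sup_I\|e_x\|+C\frac{\omega^2}{\nu^2}.
\]
Set $\nu:=C_3\,\omega^{2/(2-s)}$, so that $\omega^2/\nu^2=C_3^{s-2}\nu^{-s}$. For a large constant $C_3\ge1$, the last term is at most half of the left side. Then $\sup_I\|e_x\|\ge\nu^{-2-s}/C$ on arbitrarily late intervals, which is the claim. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Gao} T. Gao, ``A dimension-decomposed learning framework for online disturbance identification in quadrotor SE(3) control,'' arXiv:2510.03100, 2025.
\bibitem{GITK} T. Gao, M. Izumita, K. Tomita, and A. Kamimura, ``A sliced learning framework for online disturbance identification in quadrotor SO(3) attitude control,'' arXiv:2508.14422; accepted in \emph{IEEE/ASME Trans. Mechatronics}, 2026.
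\bibitem{LLM10} T. Lee, M. Leok, and N. H. McClamroch, ``Geometric tracking control of a quadrotor UAV on SE(3),'' in \emph{Proc. IEEE Conf. Decision and Control}, 2010; extended version arXiv:1003.2005.
\bibitem{LLM13} T. Lee, M. Leok, and N. H. McClamroch, ``Nonlinear robust tracking control of a quadrotor UAV on SE(3),'' \emph{Asian J. Control}, 2013; arXiv:1109.4457.
\bibitem{GLL} F. A. Goodarzi, D. Lee, and T. Lee, ``Geometric adaptive tracking control of a quadrotor UAV on SE(3) for agile maneuvers,'' arXiv:1411.2986, 2014.
\bibitem{WHSG} N. Wang, R. Hamrah, A. K. Sanyal, and M. N. Glauser, ``Geometric active disturbance rejection control of rotorcraft on SE(3) with fast finite-time stability,'' arXiv:2306.08090, 2023.
\bibitem{RFGD} H. R\'ios, R. Falc\'on, O. A. Gonz\'alez, and A. Dzul, ``Continuous sliding-mode control strategies for quadrotor robust tracking: Real-time application,'' \emph{IEEE Trans. Ind. Electron.}, 2019, doi:10.1109/TIE.2018.2831191.
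\bibitem{LVDW} D. Lapandi\'c, C. K. Verginis, D. V. Dimarogonas, and B. Wahlberg, ``Robust trajectory tracking for underactuated quadrotors with prescribed performance,'' arXiv:2206.06275, 2022.
\bibitem{MCO} L. Martins, C. Cardeira, and P. Oliveira, ``Robust global position and heading tracking on SE(3) via saturated hybrid feedback,'' arXiv:2603.18069, 2026.
\bibitem{WW} I. J. Willebeek-LeMair and C. A. Woolsey, ``Practical complete tracking through gimbaled unidirectional actuation with application to multirotor UAVs,'' arXiv:2610.31962, 2026.
\bibitem{NF} M. O'Connell \emph{et al.}, ``Neural-Fly enables rapid learning for agile flight in strong winds,'' \emph{Science Robotics}, vol. 7, 2022.
\bibitem{Levant} A. Levant, ``Homogeneity approach to high-order sliding mode design,'' \emph{Automatica}, vol. 41, 2005.
\bibitem{LN} D. Liberzon and D. Ne\v si\'c, ``Input-to-state stabilization of linear systems with quantized state measurements,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
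\bibitem{GH} G. Goel and B. Hassibi, ``Competitive control,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\end{thebibliography}

\end{document}
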